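# The price of keeping every Benjamini-Hochberg discovery in covariate-powered multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hypothesis weighting gains discoveries by giving up others. We ask how much a covariate can add if no discovery of the Benjamini-Hochberg (BH) procedure may ever be lost, and if the false discovery rate (FDR) must stay at most $\alpha$ for all independent p-values. We find a sharp threshold in a sparse conditional two-groups model with $m\to\infty$ tests. In this model BH is certain to find $s=m^{\beta+o(1)}\ge1$ signals, where $\beta<1/2$, while at most $m^{o(1)}$ further signals, with non-increasing p-value densities, lie well beyond its reach. The deciding statistic is the log-likelihood ratio against a model whose local false discovery rates have been raised to a floor arbitrarily close to $\alpha$. If it is below $(1-\varepsilon)\log(m/s^2)$, then with probability tending to one no procedure adds a single discovery. If it is above $(1+\varepsilon)\log(m/s^2)$, then an explicit randomized procedure, tuned to the model, adds a true discovery with probability tending to one. This procedure contains BH and controls the FDR in finite samples even when the model is wrong.

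## 1. Introduction

### 1.1. Motivation

Independent hypothesis weighting (IHW), due to Ignatiadis and Huber [11], uses covariates $X_i$ to assign weights to p-values $P_i$ in the BH procedure [2, 8]. Since the weights average to one, some hypotheses are down-weighted, and a discovery of plain BH can disappear. One argument for accepting this, made in [11, Section 2.2], is that poor weights cost little power. A later version of that paper names never doing worse than BH as a design goal of the software. This does not always hold, even asymptotically [5].

The strongest improvement in this direction would be a procedure that reports the entire BH list on every dataset, adds hypotheses suggested by the covariate, and controls the FDR at the same level. We call such a procedure *BH-preserving*. We study it in the situation highlighted in [11, Section 6.5], where discoveries are few and a good covariate matters most.

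A rough calculation suggests the scale of the answer. With about $s$ alternatives, BH leaves $\alpha s/m$ of its error budget unused. One false addition to a list of size about $s$ costs about $1/s$. So unjustified additions are affordable only with probability of order $s^2/m$, and any addition should need a likelihood ratio of order $m/s^2$.

The harder question is which likelihood ratio this is. We show that evidence of an informative covariate is not enough, and that a high-confidence bound on the false discovery proportion is more than is needed. What must be refuted is that all hypotheses outside the BH list have local false discovery rate above $\alpha$. In the sparse model of Assumption 2, this leads to lower and upper bounds with the same leading constant.

For example, suppose that the covariate marks a small stratum with $k\to\infty$ signals, each of local false discovery rate $0.05$, and that $\alpha=0.1$. Weighted BH finds all of these signals, however slowly $k$ grows. For BH-preserving procedures there is a transition at $k\approx4.9\log(m/s^2)$. Below it, every such procedure finds none of them. Above it, a suitably tuned one finds them all (Corollary 1).

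### 1.2. Outline

Section 2 defines BH-preserving procedures, and Section 3 introduces the model. The lower bound is stated in Section 4. Section 5 describes the matching procedure and works out two examples. Section 6 discusses earlier work, and Section 7 contains the proofs.

## 2. Multiple testing background

Fix $\alpha\in(0,1)$. Let $\mathscr H_0$ be the set of nulls among $m$ hypotheses, and let $m_1=m-|\mathscr H_0|$. For a set $S$ of hypotheses put $\mathrm{FDP}(S)=|S\cap\mathscr H_0|/(|S|\vee1)$. The FDR is the expected FDP of the rejected set. We require error control in the setting of [11].

**Assumption 1** (Distributional setting). *The pairs $(P_i,X_i)$ are mutually independent. For $i\in\mathscr H_0$, $P_i$ is independent of $X_i$ and $\mathbb P[P_i\le t]\le t$ for all $t$.*

### 2.1. The unused budget of the BH procedure

Define
$$C(r)=\#\{i:P_i\le\alpha r/m\},\qquad R=\max\{0\le r\le m:C(r)\ge r\},\qquad B=\{i:P_i\le\alpha R/m\}.$$
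BH rejects $B$, and $|B|=R$. Let $\mathbf P_{i\to p}$ be the vector $\mathbf P$ of p-values with $P_i$ replaced by $p$, and let $R_i=R(\mathbf P_{i\to0})$. The following facts are standard [3, 6]:
$$R\le R_i,\qquad i\in B\iff P_i\le\alpha R_i/m,\qquad i\in B\implies R=R_i. \tag{1}$$
Under Assumption 1 they give $\mathbb E[\mathrm{FDP}(B)]\le\alpha(1-m_1/m)$, with equality for uniform nulls. We also need a simple bound on $\mathbb E[R]$; see [7] for exact results of this kind.

**Lemma 1.** *Under Assumption 1, if $m_1\ge1$ then $\mathbb E[R]\le m_1/(1-\alpha)^2$.*

*Proof.* Let $e_j\le m$ be the supremum of $\mathbb E[R]$ over distributions with $m_1\le j$. By (1), a null $i$ is rejected with probability at most $\alpha\mathbb E[R_i]/m\le\alpha e_{j+1}/m$. Hence $e_j\le j+\alpha e_{j+1}$. Iterating gives $e_j\le j/(1-\alpha)+\alpha/(1-\alpha)^2$, which is at most $j/(1-\alpha)^2$ for $j\geq1$. □

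### 2.2. BH-preserving procedures

**Definition 1.** A possibly randomized procedure with rejection set $\mathcal R$ is *BH-preserving* if $\mathcal R\supseteq B$ on every dataset and $\mathbb E[\mathrm{FDP}(\mathcal R)]\le\alpha$ under every distribution satisfying Assumption 1.

**Remark 1.** Two extreme cases are simple.

Under the uniform global null, $B$ is nonempty with probability exactly $\alpha$. So a BH-preserving procedure rejects nothing at almost every $\mathbf P$ with $B=\emptyset$.

At the other extreme, any $\lfloor\alpha(1-\alpha)^2R^2/m\rfloor$ hypotheses may be added to $B$. If $m_1\ge1$, this raises the FDR by at most $\alpha m_1/m$ by Lemma 1. If $m_1=0$, it does not change the FDR.

Whether any addition is possible is therefore a question about the range $1\le R\lesssim\sqrt m$.

## 3. A sparse conditional two-groups model

We assess power in the following model, whose parameters may depend on $m$. The covariates are deterministic and all p-values are independent.

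A set $A$ of $s\ge1$ *visible* alternatives has p-values at most $\alpha s/m$, so that $A\subseteq B$. Each $i\notin A$ is, independently, a *hidden* alternative with probability $\nu_i$. Otherwise it is a null with a uniform p-value. Its marginal density is
$$f_i=1-\nu_i+g_i,\qquad g_i\ge0,\qquad\int_0^1g_i=\nu_i.$$
In the notation of [11], $1-\nu_i=\pi_0(X_i)$ and $f_i=f(\cdot\mid X_i)$. For $i\in A$ we set $\nu_i=0$, $g_i=0$ and $f_i=1$ by convention. Let $k=\sum_i\nu_i$ be the expected number of hidden alternatives.

**Assumption 2** (Sparse regime). *As $m\to\infty$:*

*(a) $s=m^{\beta+o(1)}$ for some $\beta\in[0,1/2)$.*

*(b) $k\le m^{o(1)}$, $\max_i\nu_i\to0$, and each $g_i$ is non-increasing.*

*(c) There are cutoffs $\tau=\tau_m\in(0,1)$ with $m\tau/(s+k+\log m)\to\infty$ and $\sum_i\int_0^\tau g_i\to0$.*

Part (a) allows bounded $s$. Part (c) places the hidden alternatives beyond the reach of BH.

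The local false discovery rate is $\mathrm{fdr}_i=(1-\nu_i)/f_i(P_i)$, which is asymptotically equivalent to $1/f_i(P_i)$. For $a\in(0,1)$ define
$$\Lambda(a)=\sum_{i=1}^m\log_+\big(af_i(P_i)\big)-\sum_{i=1}^m\int_0^1\Big(f_i(p)-\frac1a\Big)_+dp, \tag{2}$$
where $\log_+x=\max(\log x,0)$. This is the Poisson form of the log-likelihood ratio of the densities $f_i$ against their truncations $f_i\wedge(1/a)$. Hypotheses whose local fdr exceeds $a$ contribute nothing to the first sum, however many there are.

## 4. A lower bound on the evidence

**Theorem 1.** *Let Assumption 2 hold, and fix $a\in(\alpha,1)$ and $\varepsilon>0$. Then, uniformly over BH-preserving procedures,*
$$\mathbb P\big[\mathcal R\ne B,\ \ \Lambda(a)\le(1-2\beta-\varepsilon)\log m\big]\to0.$$

*Proof.* See Section 7.1. □

Note that $(1-2\beta)\log m\sim\log(m/s^2)$. The procedure may know the model, and it need not be monotone, symmetric or based on weights. In particular, the bound is not a cost of learning the weights.

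The obstacle in the proof is dilution. On some datasets the BH list is likely to have an FDP well above $\alpha$. Adding a hypothesis with local fdr $a>\alpha$ then *lowers* the expected FDP, and the savings could be spent on other datasets. We remove this possibility by planting a random number of decoy alternatives near the BH threshold. With decoys, the posterior mean FDP of $B$ is essentially never above $\alpha$, and yet the probability that there are no decoys is $m^{-o(1)}$.

## 5. A matching procedure

### 5.1. The BHtilt procedure

The inputs are a level $a\in(0,\alpha)$, a cutoff $\tau\in(0,1)$ and non-increasing score functions $\ell_i:[0,1]\to[0,\log m]$. They may depend on the covariates. Put
$$\theta=(a/\alpha)^{1/4},\qquad c=(1-\theta)(1-\alpha)^2/2.$$
Call $i$ *unmarked* if $\ell_i\equiv0$, and *marked* otherwise. We require that
$$\text{every }\ell_i\text{ vanishes on }(1-\theta,1],\text{ and at least }\theta m\text{ hypotheses are unmarked.} \tag{3}$$

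Each $z\ge0$ defines a candidate set $D_z$ and a measure $E_z$ of the evidence for it:
$$D_z=\{i:P_i>\tau,\ \ell_i(P_i)>z\},\qquad N_z=|D_z|,\qquad\rho_{i,z}(p)=e^{(\ell_i(p)-z)_+},$$
$$E_z=\prod_{i\in D_z}\rho_{i,z}(P_i)\cdot\exp\Big(-\frac1a\sum_{i=1}^m\int_0^1(\rho_{i,z}(p)-1)\,dp\Big).$$

A single p-value can change $R$ drastically, so we also use a stable upper bound for it:
$$\bar R=\max_{1\le r\le m}\omega(r)\,\theta^{(r-C(r))_+},\qquad\omega(r)=\begin{cases}r,&\alpha r/m\le\tau,\\ m^2/c,&\text{otherwise.}\end{cases} \tag{4}$$
We have $\bar R\ge R$. Changing one p-value multiplies $\bar R$ by a factor in $[\theta,1/\theta]$. Unless stated otherwise, integrals in $z$ run over $[0,\log m]$.

> **Algorithm 1: The BHtilt procedure**
>
> 1. If $R=0$ or $\alpha R/m>\tau$, reject $B$ and stop.
> 2. Let $Z=\dfrac m{cR}+\displaystyle\int E_z(\bar R+N_z)\,dz$ and $u_z=E_z/Z$.
> 3. Draw $z$ from the sub-probability density $u_z(R+N_z)$ and reject $B\cup D_z$. With the remaining probability, reject $B$.

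### 5.2. BHtilt controls the FDR

**Theorem 2.** *For every $m$ and all inputs satisfying (3), BHtilt is BH-preserving.*

*Proof.* See Section 7.2. □

Here dilution works in our favour. The additions reduce the share of BH's false discoveries in the final list. An integration in $z$ shows that this pays for the false additions, up to a boundary term which the unused budget $\alpha m_1/m$ covers.

### 5.3. BHtilt attains the lower bound

As with the IHWoracle procedure of [11], the model is used only to choose the inputs. We take the cutoff $\tau$ from Assumption 2 and the scores
$$\ell_i(p)=\log_+\big(af_i(p\vee\tau)\big). \tag{5}$$
Let $k_b=\sum_i\mathbb P[f_i(P_i)\ge1/b]$.

**Theorem 3.** *Let Assumption 2 hold and fix $b\in(0,\alpha)$. There are levels $a=a_m\in(0,\alpha)$ for which the scores (5) are valid inputs for all large $m$, and BHtilt has the following properties. For any $\varepsilon>0$, let*
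$$G=\{\Lambda(b)\ge(1-2\beta+\varepsilon)\log m\}.$$

*(a) The probability that $G$ occurs and $\mathcal R\setminus B$ contains no alternative tends to zero.*

*(b) If $k_b/\log((k+1)\log m)\to\infty$, then $a$ can be any constant in $(b,\alpha)$. In this case, the probability that $G$ occurs and some $i$ with $f_i(P_i)\ge1/b$ is not rejected tends to zero.*

*Proof.* See Section 7.3. □

The levels $a>\alpha$ in Theorem 1 and $b<\alpha$ in Theorem 3 can both be taken arbitrarily close to $\alpha$. Neither theorem assumes that $\Lambda$ is concentrated.

### 5.4. Two examples

Let $s$ satisfy Assumption 2(a). Suppose that a binary covariate marks a stratum of $n=\lceil m^\gamma\rceil$ hypotheses outside $A$, where $0<\gamma<1-\beta$. Let $\nu_i=k/n$ in the stratum and $\nu_i=0$ elsewhere. Our benchmark is weighted BH with weight $m/n$ on the stratum.

**Corollary 1** (All or nothing). *Fix $y\in(0,\alpha)$ and let $k\to\infty$ with $k\le m^{o(1)}$. Let the hidden p-values be uniform on $[0,t]$, where $t=yk/((1-y)n)$, so that their local fdr tends to $y$. Put*
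$$k^*=\frac{(1-y)\log(m/s^2)}{\log(\alpha/y)-1+y/\alpha}.$$
*Each of the following holds with probability tending to one.*

*(a) Weighted BH rejects every hidden alternative.*

*(b) If $\limsup k/k^*<1$, any given BH-preserving procedure rejects exactly $B$, which contains no hidden alternative.*

*(c) If $\liminf k/k^*>1$, suitably tuned BHtilt rejects every hidden alternative.*

*Proof.* Assumption 2 holds with $\tau=m^{\beta-1+\zeta}$ for $0<\zeta<1-\beta-\gamma$. The stratum has $(1+o_P(1))nt/y$ p-values in $[0,t]$. This exceeds $nt/\alpha$, which gives (a).

On $[0,t]$ the density in the stratum tends to $1/y$. So for fixed $a\in(y,1)$,
$$\Lambda(a)=\frac k{1-y}\Big(\log\frac ay-1+\frac ya+o_P(1)\Big).$$
Now apply Theorems 1 and 3(b) with levels close to $\alpha$. Step 2 of Section 7.3 shows that $B$ contains no hidden alternative. □

For $\alpha=0.1$ and $y=0.05$, each of the stratum's p-values in $[0,t]$ contributes $0.193$ to $\Lambda(\alpha)$. Its contribution to the ordinary log-likelihood ratio against a null stratum is $\log(1/y)-1+y\approx2.05$. Its contribution to the Poisson tail exponent for certifying an FDP of at most $\alpha$ is $\alpha\log(\alpha/y)-\alpha+y\approx0.019$. These two natural approaches thus miss the threshold by a factor of about ten, in opposite directions.

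**Corollary 2** (A handful of Gaussian signals). *Fix $k>0$ and $d\in(\gamma,1-\beta)$ such that $(1-2\beta)/(d-\gamma)$ is not an integer. Let the hidden p-values come from one-sided z-tests with mean $\sqrt{2d\log m}$. Weighted BH rejects all of them with probability tending to one. In contrast, the supremum over BH-preserving procedures of the probability of adding a true discovery to $B$ converges to*
$$\mathbb P\Big[\mathrm{Poisson}(k)>\frac{1-2\beta}{d-\gamma}\Big].$$

*Proof.* The number $M$ of hidden alternatives converges in law to $\mathrm{Poisson}(k)$. Each has p-value $m^{-d+o_P(1)}$, which is below $\alpha/n$ with probability tending to one. Assumption 2 holds with $\tau=m^{\beta-1+\zeta}$ for $0<\zeta<1-\beta-d$.

Each hidden alternative has $\log f_i(P_i)=(d-\gamma+o_P(1))\log m$. Since $\log_+(af_i)\le g_i$, the null terms in (2) have total mean at most $k$. The second sum in (2) is also at most $k$. So $\Lambda(a)/\log m=(d-\gamma)M+o_P(1)$ for every fixed $a$, and Theorems 1 and 3(a) apply. □

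## 6. Connection to previous and related approaches

### 6.1. Connection to covariate-powered procedures

IHW [11], SABHA [14] and AdaPT [13] give finite-sample FDR guarantees with side information, but they do not promise to contain the BH list. Corollaries 1 and 2 show that this promise cannot be added for free. There are models in which fixed weights find every hidden signal and no BH-preserving procedure finds any.

### 6.2. Connection to uniform improvements of BH

The closest earlier work concerns BH-preserving procedures without covariates. Solari and Goeman [18] replace $m$ by $m-1$ once BH has made a rejection. Goeman's closed BH [9], built on the e-closure principle [19], can gain much more. However, it coincides with the procedure of [18] whenever the latter rejects fewer than $\sqrt m$ hypotheses [9, Proposition 18]. Both are also valid under positive dependence, which we do not claim for BHtilt. Ramdas [17] uses e-closure to enlarge the output of a baseline procedure, and [12] gives uniform improvements of adaptive procedures and discusses admissibility.

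Our results concern the range below $\sqrt m$. Theorem 1 bounds all uniform improvements of BH at once in this range, under Assumption 2. Theorem 3 shows that a covariate allows gains there, and that the bound is sharp.

### 6.3. Connection to other lower bounds and techniques

Sharp limits for multiple testing without the containment constraint are known for sparse sequences [1] and for the two-groups model [15].

Several of our tools are borrowed. Writing the posterior mean FDP as an average of local fdrs is standard [4]. The leave-one-out argument follows [6, 14]. The bound (4) adapts the idea of smooth sensitivity from differential privacy [16]. Measuring evidence against the nearest member of a composite null, as in (2), is the principle behind the growth-optimal e-values of [10].

### 6.4. Scope

The upper bound uses the true densities, and we do not determine the threshold when they must be learned. The lower bound concerns containment of $B$, and does not cover the weaker requirement $|\mathcal R|\ge|B|$. Both bounds are first-order asymptotic statements, whereas Theorem 2 holds for every $m$.

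## 7. Main proofs

### 7.1. Theorem 1: the evidence is necessary

We first treat models in which no hidden alternative has a small local fdr.

**Lemma 2.** *Let $s,k,\tau$ be as in Assumption 2 and fix $a_1\in(\alpha,1)$. Let $\tilde{\mathbb P}$ be a model as in Section 3 with parameters $\tilde\nu_i,\tilde g_i,\tilde f_i$, not necessarily monotone. Suppose that $\sum_i\tilde\nu_i\le k$, that $\tilde g_i=0$ on $[0,\tau]$, and that $(1-\tilde\nu_i)/\tilde f_i\ge a_1$ everywhere. Then, uniformly over BH-preserving procedures,*
$$\tilde{\mathbb P}[\mathcal R\ne B]\le m^{2\beta-1+o(1)}.$$

*Proof.* Fix $\eta\in(0,1)$ such that $\kappa:=a_1(1-\eta)-\alpha(1+\eta)^2>0$. Choose integers $r^*$ with
$$r^*/(s+k+\log m)\to\infty,\qquad r^*=s\,m^{o(1)},\qquad r^*=o(m\tau).$$
Let $t_j=(1+\eta)^{j-1}\alpha s/m$, and let $J$ be the first index with $t_J\ge\alpha r^*/m$. Then $J=o(\log m)$, and $t_J\le\tau$ for large $m$.

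**Step 1: Decoys.** Draw $\xi=(\xi_0,\dots,\xi_J)$ from the $\mathrm{Dirichlet}(\eta m,1,\dots,1)$ distribution. Generate the visible and hidden alternatives as under $\tilde{\mathbb P}$. Given $\xi$, assign to each remaining hypothesis, independently, the label $j$ with probability $\xi_j$. Label $0$ denotes a uniform null. Label $j\ge1$ denotes a *decoy*, an alternative whose p-value is uniform on $[0,t_j]$. Call the resulting law $\mathbb Q$.

Given the status and label of every hypothesis, Assumption 1 holds with uniform nulls. Therefore
$$\mathbb E_{\mathbb Q}[\mathrm{FDP}(\mathcal R)-\mathrm{FDP}(B)]\le\frac\alpha m\mathbb E_{\mathbb Q}[m_1]\le\frac{s+k+J/\eta}m. \tag{6}$$

Let $O$ be the event that there are no decoys. Since $\xi_0\sim\mathrm{Beta}(\eta m,J)$, the probability of $O$ given the hidden alternatives is at least
$$\mathbb E[\xi_0^m]=\prod_{l=0}^{J-1}\frac{\eta m+l}{\eta m+m+l}\ge\Big(\frac\eta{1+\eta}\Big)^J=m^{-o(1)}.$$
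Consequently
$$\mathbb Q[\mathcal R\ne B,\ O]\ge m^{-o(1)}\,\tilde{\mathbb P}[\mathcal R\ne B]. \tag{7}$$

**Step 2: Posterior null probabilities.** Put
$$y_i=\mathbb Q[i\in\mathscr H_0\mid\mathbf P],\qquad\pi=\mathbb Q[O\mid\mathbf P],\qquad\psi=\mathbb Q[\xi_0<1-\eta\mid\mathbf P].$$
We claim:

1. Among the $i\notin A$ with $P_i\le\tau$, $y_i$ is non-decreasing in $P_i$, and $y_i\ge\pi$.
2. If $P_i>\tau$, then $y_i\ge a_1(1-\eta)-\psi$.
3. For $1\le j\le J$, we have $\sum_{i:P_i\le t_j}y_i\le(1+\eta)mt_j$.

For claim 1, the null probability given $\xi$ and $\mathbf P$ is
$$\frac{\xi_0}{\xi_0+\sum_{j\ge1}\xi_j\mathbf 1_{\{P_i\le t_j\}}/t_j}.$$
This is the same non-decreasing function of $P_i$ for every such $i$. Moreover, every such $i$ is null on $O$.

For claim 2, the null probability given $\xi$ and $\mathbf P$ is
$$\frac{(1-\tilde\nu_i)\xi_0}{(1-\tilde\nu_i)\xi_0+\tilde g_i(P_i)}\ge a_1\xi_0.$$
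Average this over $\xi$.

For claim 3, condition also on the set of hidden alternatives. Let $\sigma$ be the label vector of the remaining hypotheses outside $A$, with label counts $n_l(\sigma)$. Its posterior mass is
$$w(\sigma)\propto\Gamma(\eta m+n_0(\sigma))\prod_{l=1}^Jn_l(\sigma)!\;t_l^{-n_l(\sigma)}$$
on those $\sigma$ with $P_i\le t_{\sigma_i}$ whenever $\sigma_i\ge1$. The posterior mean number of nulls in $[0,t_j]$ is the sum of $w(\sigma)$ over pairs $(\sigma,i)$ with $\sigma_i=0$ and $P_i\le t_j$.

For such a pair, change $\sigma_i$ to $j$ and call the result $\sigma'$. Then
$$w(\sigma)=w(\sigma')\,\frac{(\eta m+n_0(\sigma'))\,t_j}{n_j(\sigma')}.$$
Each $\sigma'$ arises from exactly $n_j(\sigma')$ pairs, and $n_0(\sigma')\le m$. Summing proves claim 3.

**Step 3: Every addition has a cost.** Suppose that $R\le r^*$, and let $\phi=R^{-1}\sum_{i\in B}y_i$. Since $R\ge s$, some $t_j$ lies between $\alpha R/m$ and $(1+\eta)\alpha R/m$. Claim 3 then gives $\phi\le\alpha(1+\eta)^2$.

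Take $i\notin B$. If $P_i>\tau$, claim 2 gives $y_i-\phi\ge\kappa-\psi$. If $P_i\le\tau$, then by claim 1 every member of $B\setminus A$ has posterior null probability at most $y_i$, while members of $A$ have probability zero. Hence $y_i-\phi\ge y_is/R\ge\pi s/r^*$. In both cases,
$$y_i-\phi\ge\kappa\pi s/r^*-\psi.$$

Write $D=\mathcal R\setminus B$. Given $\mathbf P$ and the randomization of the procedure, the mean of $\mathrm{FDP}(\mathcal R)-\mathrm{FDP}(B)$ is
$$\frac{\sum_{i\in D}(y_i-\phi)}{R+|D|}\ge\frac{\kappa s}{2(r^*)^2}\,\pi\mathbf 1_{\{D\ne\emptyset\}}-\psi.$$
When $R>r^*$, this mean is at least $-1$. Taking expectations and using (6),
$$\frac{\kappa s}{2(r^*)^2}\,\mathbb Q[\mathcal R\ne B,\ O]\le\frac{s+k+J/\eta}m+\mathbb Q[\xi_0<1-\eta]+2\,\mathbb Q[R>r^*]. \tag{8}$$

**Step 4: The error terms.** Let $x=(1-\alpha)r^*/(8m)$, which tends to zero. We have
$$\mathbb E[\xi_0^{-\eta m/2}]=\prod_{l=0}^{J-1}\frac{\eta m+l}{\eta m/2+l}\le2^J.$$
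By Markov's inequality, $\mathbb Q[\xi_0<1-x]\le2^Je^{-\eta mx/2}=o(1/m)$.

Given $\xi$ with $\xi_0\ge1-x$, the count $m_1-s$ is a sum of independent indicators with mean at most $k+mx$. Since $r^*/(s+k+\log m)\to\infty$, Chernoff's bound gives $m_1\le(1-\alpha)r^*/2$ except with probability $o(1/m)$.

Given such a set of alternatives, $R=r>r^*$ requires at least $(1+\alpha)r/2$ null p-values in $[0,\alpha r/m]$. Their expected number is at most $\alpha r$. Chernoff's bound, summed over $r>r^*$, shows that this too has probability $o(1/m)$.

The last two terms of (8) are therefore $o(1/m)$. Hence $\mathbb Q[\mathcal R\ne B,\ O]\le s^2m^{-1+o(1)}$, and (7) completes the proof. □

*Proof of Theorem 1.* Define
$$g_i^\circ(p)=\big(\min\{f_i(p),1/a\}-(1-\nu_i)\big)\mathbf 1_{\{p>\tau\}},\qquad\Delta_i=\int_0^1(g_i-g_i^\circ).$$
Then $\int(f_i-1/a)_+\le\Delta_i\le\nu_i$. Let $\tilde{\mathbb P}$ have the same visible alternatives as $\mathbb P$, and
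$$1-\tilde\nu_i=\frac{1-\nu_i}{1-\Delta_i},\qquad\tilde g_i=\frac{g_i^\circ}{1-\Delta_i}.$$
We have $\tilde\nu_i\le\nu_i$ and $(1-\tilde\nu_i)/\tilde f_i\ge a(1-\nu_i)$. So Lemma 2 applies for large $m$ with any fixed $a_1\in(\alpha,a)$.

By Assumption 2(c), with $\mathbb P$-probability $1-o(1)$ no hidden alternative has a p-value in $[0,\tau]$. Restricted to this event, the law of $\mathbf P$ under $\mathbb P$ has density
$$\prod_{i\notin A}\frac{1-\nu_i+g_i(P_i)\mathbf 1_{\{P_i>\tau\}}}{\tilde f_i(P_i)}\le\prod_{i\notin A}(1-\Delta_i)\max\{1,af_i(P_i)\}\le e^{\Lambda(a)}$$
with respect to its law under $\tilde{\mathbb P}$. The probability in the theorem is therefore at most
$$o(1)+m^{1-2\beta-\varepsilon}\,\tilde{\mathbb P}[\mathcal R\ne B]\le o(1)+m^{-\varepsilon+o(1)}.\qquad\square$$

### 7.2. Theorem 2: BHtilt controls the FDR

*Proof.* Containment of $B$ holds by construction. Condition on the covariates, so that the inputs are fixed, the p-values are independent and the nulls are super-uniform. If $m_1=0$, then $\mathrm{FDR}=\mathbb P[B\ne\emptyset]\le\alpha$. Assume from now on that $m_1\ge1$.

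Define $Z$ and $u_z$ by step 2 of Algorithm 1 for every $\mathbf P$, with $Z=\infty$ if $R=0$. Put
$$\chi=\mathbf 1_{\{\alpha R/m\le\tau\}},\qquad h=\int u_zN_z\,dz.$$
Then $h\le\min(1,m/\bar R)$. If $\chi=0$ then $\bar R\ge m^2/c$, so we always have $\chi h\ge h-c/m$. If $\chi=1$, then $B$ and $D_z$ are disjoint. Averaging over the randomization gives
$$\mathrm{FDR}=\mathbb E\big[(1-\chi h)\,\mathrm{FDP}(B)\big]+\mathbb E\Big[\chi\int u_z\,|D_z\cap\mathscr H_0|\,dz\Big]. \tag{9}$$

**Step 1: The gain from dilution.** Let $i$ be an unmarked null, and fix the other p-values. Take $p\le\alpha R_i/m$ and any $p'\in[0,1]$. The quantities $E_z$ and $N_z$ do not depend on $P_i$. By (1) and (4),
$$R(\mathbf P_{i\to p})\ge R(\mathbf P_{i\to p'}),\qquad\bar R(\mathbf P_{i\to p})\le\bar R(\mathbf P_{i\to p'})/\theta.$$
Hence $(\chi h)(\mathbf P_{i\to p})\ge\theta h(\mathbf P_{i\to p'})-c/m$. Average $p'$ over the law of $P_i$, and then use (1) and super-uniformity. This gives
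$$\mathbb E\Big[(1-\chi h)\frac{\mathbf 1_{\{i\in B\}}}{R\vee1}\Big]\le\frac\alpha m\Big(1+\frac cm-\theta\,\mathbb E[h]\Big).$$

For a marked null, the left side is at most $\alpha/m$. There are at least $\theta m-m_1$ unmarked nulls. So the first term of (9) is at most
$$\alpha-\frac{\alpha m_1}m+\frac{\alpha c}m-\alpha\theta\Big(\theta-\frac{m_1}m\Big)\mathbb E[h]. \tag{10}$$

**Step 2: The cost of false additions.** Let $i$ be any null, and fix the other p-values. Take $p$ such that $\chi=1$ and $i\in D_z$ at $\mathbf P_{i\to p}$. Take any $p'>1-\theta$, so that $\ell_i(p')=0$. In passing from $\mathbf P_{i\to p'}$ to $\mathbf P_{i\to p}$:

- each $E_{z'}$ is multiplied by $\rho_{i,z'}(p)\ge1$, and no $N_{z'}$ decreases;
- $\bar R$ is multiplied by at least $\theta$;
- $R$ does not increase, because $i\notin B(\mathbf P_{i\to p})$.

So $Z$ is multiplied by at least $\theta$, and
$$u_z(\mathbf P_{i\to p})\le\theta^{-1}\rho_{i,z}(p)\,u_z(\mathbf P_{i\to p'}).$$
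Average $p'$ over the law of $P_i$ given $P_i>1-\theta$, an event of probability at least $\theta$. Then integrate $p$ over the law of $P_i$. The function $\rho_{i,z}\mathbf 1_{\{\ell_i>z\}}$ is non-increasing, so super-uniformity yields
$$\mathbb E\big[\chi u_z\mathbf 1_{\{i\in D_z\}}\big]\le\theta^{-2}\,\mathbb E[u_z]\int_0^1\rho_{i,z}(p)\mathbf 1_{\{\ell_i(p)>z\}}\,dp.$$
Let $\lambda_z$ be the sum of the last integral over all $i\le m$. The second term of (9) is then at most $\theta^{-2}\mathbb E\int u_z\lambda_z\,dz$.

**Step 3: Integration in $z$.** The function $z\mapsto\log E_z$ is Lipschitz, and almost everywhere
$$\frac d{dz}\log E_z=\frac{\lambda_z}a-N_z. \tag{11}$$
Since $E_{\log m}=1$, on every dataset
$$\int E_z(\lambda_z-aN_z)\,dz=a(1-E_0)\le a.$$
Dividing by $Z\ge m/(cR)$ gives $\int u_z\lambda_z\,dz\le a(h+cR/m)$. As $a=\alpha\theta^4$, the second term of (9) is at most
$$\alpha\theta^2\big(\mathbb E[h]+c\,\mathbb E[R]/m\big). \tag{12}$$

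When we add (10) and (12), the terms $\alpha\theta^2\mathbb E[h]$ cancel. Using $h\le1$, we obtain
$$\mathrm{FDR}\le\alpha-\frac\alpha m\Big((1-\theta)m_1-c\,(1+\mathbb E[R])\Big).$$
By Lemma 1, $c(1+\mathbb E[R])\le2cm_1/(1-\alpha)^2=(1-\theta)m_1$. Hence $\mathrm{FDR}\le\alpha$. □

### 7.3. Theorem 3: the evidence is sufficient

*Proof.* Let $L=\log((k+1)\log m)$, which is $o(\log m)$. Choose $w_m=o(\log m)$ with $w_m/L\to\infty$. Under the hypothesis of part (b), choose it so that also $w_m<k_b$. We split the values of $m$ into two subsequences.

- **Case I:** $k_b>w_m$. Take a constant $a\in(b,\alpha)$.
- **Case II:** $k_b\le w_m$. Take $a\to0$ so slowly that $w_m\log(1/a)=o(\log m)$. Then $\theta\to0$.

In both cases $1-\theta$ and $c$ are bounded away from zero.

The scores (5) are valid inputs for large $m$. First, $f_i(\tau)\le1/\tau\le m$, so $\ell_i\le\log m$. Second, $\ell_i(p)>0$ implies $1/\alpha-1<g_i(p)\le\nu_i/p$, which forces $p=o(1)$. Third, a marked $i$ has $\int_0^\tau g_i\ge(1/\alpha-1)\tau$. By Assumption 2(c), only $o(1/\tau)=o(m)$ hypotheses are marked.

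Let $\Omega$ be the event that no $i$ with $P_i\le\tau$ is a hidden alternative or has $f_i(P_i)\ge1/\alpha$. Wherever $f_i\ge1/\alpha$, we have $f_i\le g_i/(1-\alpha)$. It follows that $\mathbb P[\Omega]\to1$ and $N_0=O_P(k+1)$. On $\Omega$, every marked p-value exceeds $\tau$, and $\log E_0\ge\Lambda(a)$.

**Step 1: The first term of $Z$ is negligible on $G$.** We first show that $\Lambda(a)\ge\Lambda(b)-o_P(\log m)$. In Case II,
$$\Lambda(b)-\Lambda(a)\le\#\{i:f_i(P_i)\ge1/b\}\log(b/a)=o_P(\log m).$$
In Case I, independence and $1+x\le e^x$ give
$$\mathbb E\big[e^{\Lambda(b)-\Lambda(a)}\big]\le\exp\Big(-\Big(1-\frac ba\Big)\sum_i\int_0^1\Big(f_i-\frac1b\Big)_+\Big)\le1,$$
and Markov's inequality applies.

Let $\mathcal E=\int E_z\,dz$. By (11),
$$E_{z'}\ge E_z/e\quad\text{for }z\le z'\le z+\frac1{N_0+1},\qquad\text{so that}\qquad\mathcal E\ge\frac{E_0}{e(N_0+1)}. \tag{13}$$
Also $Z\ge s\mathcal E$. Hence on $G$, outside an event of probability $o(1)$,
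$$\mathcal E\ge m^{1-2\beta+\varepsilon/2},\qquad1-\int u_z(\bar R+N_z)\,dz=\frac m{cRZ}\le\frac m{cs^2\mathcal E}=o(1). \tag{14}$$

**Step 2: $\bar R$ is close to $R$.** Fix $0<\delta<\min\{\alpha,(1-\alpha)/4\}$. Let $V(r)$ count the null p-values in $[0,\alpha r/m]$. Since $m_1/m\to0$ in probability, Chernoff's bound gives a constant $r_1=r_1(\delta)$ such that, with probability at least $1-\delta-o(1)$,
$$|V(r)-\alpha r|\le\delta r\quad\text{for all }r_1\le r\le m.$$
We work on this event, intersected with $\Omega$ and $\{m_1\le\delta m\tau/\alpha\}$. Both of the latter have probability tending to one.

Put $r_2=\max\{r_1,s/(1-\alpha-2\delta)\}$. We have $C(r)\le s+V(r)$ when $\alpha r/m\le\tau$, and $C(r)\le\delta r+V(r)$ otherwise. Hence $r-C(r)\ge\delta r$ for all $r\ge r_2$. In particular $R<r_2=o(m\tau)$. So the algorithm does not stop at step 1, and $B$ contains no hidden alternative. By (4),
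$$\bar R\le\max\Big\{R,\ \ \theta r_2,\ \ \sup_{r\ge1}r\theta^{\delta r},\ \ \frac{m^2}c\theta^{\delta m\tau/\alpha}\Big\}.$$
The last entry tends to zero, because $m\tau/\log m\to\infty$.

In Case II we have $\theta\to0$ and $R\ge s\geq1$, so $\bar R=R$ for large $m$. As $\delta$ is arbitrary, $\mathbb P[\bar R=R]\to1$.

In Case I the third entry is a constant. If $s<r_1$, then $r_2$ is bounded too. If $s\ge r_1$, then $r=\lfloor s/(1-\alpha+\delta)\rfloor$ is at least $s$ and satisfies $C(r)\ge s+(\alpha-\delta)r\ge r$, so $R\ge r$. In either situation, with probability at least $1-\delta-o(1)$,
$$\bar R-R\le K\delta s+K_\delta. \tag{15}$$
Here $K$ depends only on $\alpha$, and $K_\delta$ does not depend on $m$.

**Step 3: Conclusion in Case II.** If $N_z=0$, then $E_z\le1$. Given the data, the probability of drawing such a $z$ is therefore at most $(\log m)/\mathcal E$. Combine this with (14) and $\bar R=R$. On $G$, outside an event of probability $o(1)$, the procedure adds a nonempty $D_z$. On $\Omega$, this set contains the first index $i^*$ that maximizes $f_i(P_i)$.

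On $G$, the sum $\sum_i\log_+(bf_i(P_i))$ is at least $\varepsilon\log m$. It has only $O_P(w_m)=o_P(\log m)$ nonzero terms. So $f_{i^*}(P_{i^*})$ diverges in probability on $G$. Given $\mathbf P$, the probability that $i^*$ is null is at most $1/f_{i^*}(P_{i^*})$. This proves (a) in Case II.

**Step 4: Conclusion in Case I.** Let $z_b=\log(a/b)$. For $z\ge z_b$ put $v_i(p)=\exp(-(\ell_i(p)\wedge z)/2)$. Then $(\rho_{i,0}-\rho_{i,z})/a\le f_i(1-v_i^2)$. So on $\Omega$,
$$\sqrt{E_z/E_0}\le\prod_iv_i(P_i)\cdot\exp\Big(\frac12\sum_i\int_0^1f_i(1-v_i^2)\Big).$$
Since $\mathbb E[v_i(P_i)]\le\exp(-\int f_i(1-v_i))$, we obtain
$$\mathbb E\Big[\mathbf 1_\Omega\sqrt{E_z/E_0}\Big]\le\exp\Big(-\frac12\sum_i\int_0^1f_i(1-v_i)^2\Big)\le e^{-\kappa'k_b}$$
for a constant $\kappa'>0$ and large $m$. The last step uses that $v_i\le\sqrt{b/a}$ on $\{p>\tau:f_i(p)\ge1/b\}$, and that these sets have total mass $k_b-o(1)$.

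By (13) and Markov's inequality,
$$\sup_{z_b\le z\le\log m}\sqrt{E_z/E_0}\le\sqrt e\,(N_0+1)\int_{z_b}^{1+\log m}\sqrt{E_z/E_0}\,dz=O_P\big(e^{L-\kappa'k_b}\big).$$
Using $Z\ge\bar R\mathcal E$ and (13) once more,
$$\int_{z_b}^{\log m}u_z(\bar R+N_z)\,dz\le e(N_0+1)^2\log m\sup_{z_b\le z\le\log m}\frac{E_z}{E_0}=O_P\big(e^{4L-2\kappa'k_b}\big)=o_P(1).$$
Together with (14), this shows that on $G$ the density $u_z(\bar R+N_z)$ gives mass $1-o_P(1)$ to $[0,z_b)$.

On $\Omega$, every $D_z$ with $z<z_b$ contains $S=\{i:f_i(P_i)\ge1/b\}$. The number of alternatives in $S$ is a sum of independent indicators with mean at least $(1-b)k_b$, so it diverges in probability. By (15), $(R+N_z)/(\bar R+N_z)\to1$ in probability, uniformly over $z<z_b$.

The sampling density $u_z(R+N_z)$ therefore also gives mass $1-o_P(1)$ to $[0,z_b)$ on $G$. So on $G$, outside an event of probability $o(1)$, the procedure rejects all of $S$. This set is disjoint from $B$ and contains an alternative. This proves (b), and (a) in Case I. □
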